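# Interchange Interventions Force Blockwise Linear Representations in Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Choe and Veitch showed that linear representations of concepts give a way to steer a language model. We prove a converse that allows arbitrary nonlinear steering. Consider a softmax layer on a set of words containing one word for each combination of $k$ finite concepts. Suppose that every noisy interchange intervention, from arbitrary source embeddings, can be reproduced by some embedding up to symmetric KL divergence $\varepsilon^2$, where $\varepsilon$ is below an absolute constant.

Then the concepts split into blocks, each containing at most $\log_2(d+1)$ concepts in dimension $d$. There is an inner product in which all counterfactual differences for a given change of one block are nearly parallel, and differences for distinct blocks are nearly orthogonal. The squared worst-case angular errors, *summed over all blocks*, are $O(\varepsilon^2)$. No constant depends on the dimension, the vocabulary or the number of concepts. For $d$ binary concepts in dimension $d$, every block is a single concept and the inverse unembedding covariance is such an inner product. In that case the rate in $\varepsilon$ is optimal.

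## 1 Introduction

The linear representation hypothesis says that a model encodes concepts as directions. Park, Choe and Veitch (2024) made this precise using counterfactual pairs of words, such as ("king", "queen"). They showed how concept directions yield probes and steering vectors. They also introduced *causal inner products*, which make separable concepts orthogonal and identify the two kinds of vector. Their theorems assume that the directions and the inner product exist.

Why should they exist? In that framework, a concept is something that can be varied while the rest of the output stays fixed. This description makes no mention of vectors. A model might vary a concept through a complicated edit that depends on the context, and several recent steering methods are nonlinear by design (Park et al., 2026; Kim, 2026; Wurgaft et al., 2026). Moreover, Sutter et al. (2025) show that unrestricted nonlinear interventions can make a network appear to implement any algorithm, when only its top outputs are compared. It is therefore natural to suspect that control alone says nothing about geometry.

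We show that control of the output *distribution* determines the geometry. Our hypothesis is that the model can approximately reproduce all interventions on a complete set of counterfactual words, starting from any embeddings. Under this hypothesis we obtain three results.

1. **Blocks.** The concepts split into blocks that are nearly independent in every context. A block with $q$ joint values occupies exactly $q-1$ dimensions, so entangling concepts has an exponential cost.
2. **Linear representations.** Each change of value within a block has a direction, and *every* counterfactual pair for that change is close to it. The total squared error over all blocks is at most an absolute constant times the steering error.
3. **A causal inner product.** One inner product makes all the blocks nearly orthogonal and converts their directions into steering vectors. For $d$ binary concepts in dimension $d$, the matrix $\mathrm{Cov}(\gamma)^{-1}$ proposed by Park et al. (2024) has this property.

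**Background on softmax models.** Each word $y$ in a finite set $\mathcal Y$ has an unembedding $\gamma(y)\in\mathbb R^d$. An embedding $\lambda\in\mathbb R^d$ gives the distribution
$$P_\lambda(y)\propto\exp(\lambda^\top\gamma(y)).$$
If $\mathcal Y$ is part of a larger vocabulary, $P_\lambda$ is the output distribution conditioned on $\mathcal Y$. We take $d$ to be the dimension of the affine hull of $\gamma(\mathcal Y)$, which is at most the width of the model.

## 2 From Intervention to Linear Representation

### 2.1 Concepts and Interventions

Let $W_1,\dots,W_k$ be concepts with finite value sets $\mathcal W_i$, each of size at least two. We assume that they are jointly causally separable, in the sense that each combination of values has its own word. Thus
$$\mathcal Y=\mathcal W_1\times\dots\times\mathcal W_k .$$
For example, language, gender and capitalization generate eight words from "king".

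An interchange intervention (Geiger et al., 2021, 2024) gives some concepts the values they would have in other contexts. We also allow each concept to be relabeled at random.

**Definition 2.1 (Target).** Partition the concepts into groups, and choose a source embedding in $\mathbb R^d$ for each group. Choose a stochastic matrix $T_i$ on each $\mathcal W_i$, with positive entries. Sample one word from each source, independently. Read each concept from the word of its group, and pass these values independently through the $T_i$. The distribution of the resulting word is a *target*.

Limits of targets include setting a concept to a fixed value and swapping two of its values.

**Definition 2.2 (Steerability).** The model is *$\varepsilon$-steerable* if, for every target $Q$, some $\lambda\in\mathbb R^d$ satisfies
$$\mathrm{KL}(Q\,\|\,P_\lambda)+\mathrm{KL}(P_\lambda\,\|\,Q)\le\varepsilon^2 .$$
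It is *weakly $\varepsilon$-steerable* if this holds with the second term omitted.

The definition does not say how $\lambda$ is found. Prompting, nonlinear edits at any layer, and fine-tuning with frozen unembeddings all act by producing some $\lambda$.

Throughout, $\varepsilon_0>0$ is a sufficiently small absolute constant and $K$ is a sufficiently large one. Our standing hypothesis is:

> **(H)** We have $0<\varepsilon\le\varepsilon_0$. Either the model is $\varepsilon$-steerable, or it is weakly $\varepsilon$-steerable and $\varepsilon\le\varepsilon_0/(1+|d-k|)^2$.

### 2.2 Blocks and Independence

Given a partition of the concepts into blocks $B_1,\dots,B_m$, write $\mathcal V_j=\prod_{i\in B_j}\mathcal W_i$. A word is then $w=(w_1,\dots,w_m)$ with $w_j\in\mathcal V_j$.

**Theorem 2.3 (Block Structure).** *Assume* (H). *There is a partition into blocks, determined by $\gamma$, such that*
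$$d=\sum_{j=1}^m\big(|\mathcal V_j|-1\big).\tag{2.1}$$
*For every $\lambda$, there is a distribution $Q$ with independent blocks such that $\mathrm{KL}(Q\,\|\,P_\lambda)\le\varepsilon^2$.*

The proofs are in Appendix B.

By (2.1), no block contains more than $\log_2(d+1)$ concepts. If the concepts are binary, at most $2(d-k)$ of them share a block with another concept. This follows from $2^s-1-s\ge s/2$ for $s\ge2$.

### 2.3 Unembedding Representations

Let $\{e_{j,a}: j\le m,\ a\in\mathcal V_j\}$ be an orthonormal basis of a Euclidean space $E$. The next theorem is our main result.

**Theorem 2.4 (Linear Representation).** *Assume* (H), *and take the blocks of Theorem 2.3. There are an injective affine map $g:\mathbb R^d\to E$, with linear part $A$, and numbers $\eta_j\ge0$ with*
$$\sum_{j=1}^m\eta_j^2\le K^2\varepsilon^2,$$
*such that the following hold.*

*(a) Every word satisfies $g(\gamma(w))=\sum_j s_j(w)\,e_{j,w_j}$ for some $s_j(w)>0$.*

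*(b) Whenever $w$ and $w'$ differ only in block $j$,*
$$A\big(\gamma(w')-\gamma(w)\big)=s_j(w)\,\big(e_{j,w'_j}-e_{j,w_j}+r\big)\qquad\text{with }\|r\|\le\eta_j .$$

In words: each unembedding is exactly a positive combination of one feature per block. Changing a block moves the unembedding in a nearly fixed direction, by a length that may depend on the pair. This is the cone condition of Park et al. (2024), up to an error $\eta_j$.

The bound covers every counterfactual pair, although there may be exponentially many. The blocks also share one error budget, so a typical block has error $O(\varepsilon/\sqrt m)$.

**Corollary 2.5 (Exact Steering).** *A model is $0$-steerable if and only if, for some partition into blocks, its unembeddings are affinely equivalent to the vectors $\sum_j e_{j,w_j}$.*

## 3 Inner Products for Steerable Models

A *contrast* $W$ of block $j$ is an ordered pair $a\Rightarrow a'$ of distinct values in $\mathcal V_j$. Its *differences* are the vectors $\gamma(w')-\gamma(w)$, where $w_j=a$, $w'_j=a'$ and the other blocks agree. Let $\bar\gamma_W$ be their mean. A binary concept that is alone in its block is itself a contrast.

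### 3.1 Existence of a Causal Inner Product

**Theorem 3.1 (Causal Inner Product).** *Assume* (H), *and measure angles and lengths using $\langle v,v'\rangle_{\mathrm C}=\langle Av,Av'\rangle$. Let $W$ and $Z$ be contrasts of blocks $j\ne l$.*

*(a) Every difference of $W$ makes an angle at most $2\eta_j$ with $\bar\gamma_W$.*

*(b) If $v$ is $\bar\gamma_Z$ or any difference of $Z$, then $|\cos(\bar\gamma_W,v)|\le\eta_j+\eta_l$.*

*(c) For any choice of one contrast per block, the matrix of cosines between their mean differences is within $3K\varepsilon$ of the identity in Frobenius norm.*

This inner product also supplies steering vectors. Define $\bar\lambda_W$ by
$$\bar\lambda_W^\top v=\langle\bar\gamma_W,v\rangle_{\mathrm C}\,/\,\|\bar\gamma_W\|_{\mathrm C}.$$
Adding $c\bar\lambda_W$ to any embedding changes the log-odds of a pair with difference $v$ by $c\|v\|_{\mathrm C}\cos(\bar\gamma_W,v)$. The cosine is at least $1-2\eta_j^2$ for pairs of $W$. It is at most $\eta_j+\eta_l$ in absolute value for pairs of $Z$. So steerability by arbitrary edits implies approximate steerability of these log-odds by fixed vectors.

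### 3.2 An Explicit Form

Park et al. (2024) derive their formula for the inner product with $d$ binary concepts in dimension $d$. They assume exact linear representations, the existence of a causal inner product, and an independence condition on the vocabulary. On a complete set of counterfactual words, weak steerability replaces all three assumptions, up to error $O(\varepsilon)$.

**Theorem 3.2 (Whitening).** *Suppose that the concepts are binary, that $d=k$, and that the model is weakly $\varepsilon$-steerable with $0<\varepsilon\le\varepsilon_0$. Then every block is a single concept. Conclusions (a)–(c) of Theorem 3.1 hold for*
$$\langle v,v'\rangle_{\mathrm C}=v^\top\mathrm{Cov}(\gamma)^{-1}v'$$
*and some $\eta_j$ with $\sum_j\eta_j^2\le K^2\varepsilon^2$. Here the covariance is over a uniform word of $\mathcal Y$.*

## 4 Examples and Scope

**Blocks are unavoidable.** By Corollary 2.5, every partition occurs. Two concepts in one block are represented as a single categorical concept, and neither has a direction of its own. In particular, affinely independent words form one block. The results are informative when $|\mathcal Y|>d+1$.

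**The rate in Theorem 3.2 is optimal.**

**Proposition 4.1.** *For small $\tau>0$, the model $\gamma(y)=(y_1(1+\tau y_2),\,y_2)$ on $\{0,1\}^2$ is $\tau$-steerable. Under $\mathrm{Cov}(\gamma)^{-1}$, the two differences of the second concept make an angle $\Theta(\tau)$.*

**Bounded logits suffice for the angular conclusions.** Hypothesis (H) includes sources with arbitrarily large logits. This is what gives the exact identity in Theorem 2.4(a), which a small perturbation of $\gamma$ can destroy. The angular conclusions need only a bounded range.

**Proposition 4.2.** *Fix the value sets and $0<\varepsilon\le\varepsilon_0$. There is a finite $R$ with the following property. Suppose the two-sided inequality of Definition 2.2 holds whenever each source has logits within $R$ of one another and all entries of the $T_i$ are at least $e^{-R}$. Then there are a partition satisfying (2.1) and an inner product satisfying Theorem 3.1(a)–(c), with $K+1$ in place of $K$.*

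Unlike our other constants, $R$ depends on the value sets and on $\varepsilon$. We do not give a bound for it.

## 5 Discussion and Related Work

The results show that linear geometry is necessary for a strong form of control. They concern the output layer and a complete product of counterfactual words. We do not claim that trained models satisfy (H), or that their hidden layers are linear. We also do not know whether weak steerability with a constant $\varepsilon$ suffices in every dimension.

**Origins of linear representations.** Jiang et al. (2024) derive linear representations from a latent variable model and the training objective. Korchinski et al. (2025) derive analogies from a factorized model of co-occurrence. Trager et al. (2023) relate additive embeddings to exact conditional independence, a link we use in Corollary 2.5. In our setting, approximate independence is a conclusion. The closest necessity result is that of Uselis et al. (2026), who obtain additive, orthogonal embeddings from exact stability of trained linear readouts. We allow nonlinear control and a constant error. Park et al. (2025) represent categorical concepts by polytopes; here each block is forced to be a simplex.

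**Nonlinear interventions.** Park et al. (2026) study how to steer optimally, given a linear probe. We ask which unembeddings admit good steering by any method. The construction of Sutter et al. (2025) matches top outputs. Matching distributions is much more restrictive. If $3\le d\le|\mathcal Y|-2$, unembeddings in general position are never $\varepsilon_0$-steerable, because two blocks force four coplanar words (Lemma B.5).

**From distributions to representations.** Marconato et al. (2025) study linear properties shared by models with identical distributions. Nielsen et al. (2025) show that small KL divergence need not imply similar representations. The KL bounds of Nielsen et al. (2026) require an error comparable to the smallest output probability, which is at most $1/|\mathcal Y|$. Requiring accuracy on all interventions lets us remove this dependence on the vocabulary.

**Polytopes and exponential families.** The relation between faces of a polytope and supports in an exponential family is classical (Barndorff-Nielsen, 1978). Rauh (2011) studies approximation by such families, and Zucchet et al. (2026) use neighborly polytopes to study softmax capacity. We use faces to find the blocks. The quantitative step is a dimension-free rigidity theorem for combinatorial cubes (Proposition B.7).

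## References

- Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley.
- Blind, R. and Mani-Levitska, P. (1987). Puzzles and polytope isomorphisms. *Aequationes Math.* 34.
- Csiszár, I. and Matúš, F. (2003). Information projections revisited. *IEEE Trans. Inform. Theory* 49.
- Geiger, A., Lu, H., Icard, T., and Potts, C. (2021). Causal abstractions of neural networks. *NeurIPS.*
- Geiger, A., Wu, Z., Potts, C., Icard, T., and Goodman, N. (2024). Finding alignments between interpretable causal variables and distributed neural representations. *CLeaR.*
- Jiang, Y., Rajendran, G., Ravikumar, P., Aragam, B., and Veitch, V. (2024). On the origins of linear representations in large language models. *ICML.*
- Kalai, G. (1988). A simple way to tell a simple polytope from its graph. *J. Combin. Theory A* 49.
- Kim, S. (2026). Non-linear interventions on large language models. arXiv:2605.14749.
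- Korchinski, D., Karkada, D., Bahri, Y., and Wyart, M. (2025). On the emergence of linear analogies in word embeddings. *NeurIPS.*
- Marconato, E., Lachapelle, S., Weichwald, S., and Gresele, L. (2025). All or none: Identifiable linear properties of next-token predictors in language modeling. *AISTATS.*
- Nielsen, B., Marconato, E., Dittadi, A., and Gresele, L. (2025). When does closeness in distribution imply representational similarity? *NeurIPS.*
- Nielsen, B., Marconato, E., Gresele, L., Dittadi, A., and Buchholz, S. (2026). Logit distance bounds representational similarity. arXiv:2602.15438.
- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Park, K., Choe, Y. J., and Veitch, V. (2024). The linear representation hypothesis and the geometry of large language models. *ICML.*
- Park, K., Choe, Y. J., Jiang, Y., and Veitch, V. (2025). The geometry of categorical and hierarchical concepts in large language models. *ICLR.*
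- Park, K., Nief, T., Choe, Y. J., and Veitch, V. (2026). The information geometry of softmax: Probing and steering. arXiv:2602.15293.
- Rauh, J. (2011). Optimally approximating exponential families. arXiv:1111.0483.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Sutter, D., Minder, J., Hofmann, T., and Pimentel, T. (2025). The non-linear representation dilemma. arXiv:2507.08802.
- Trager, M., Perera, P., Zancato, L., Achille, A., Bhatia, P., and Soatto, S. (2023). Linear spaces of meanings. *ICCV.*
- Uselis, A., Dittadi, A., and Oh, S. J. (2026). Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264.
- Wurgaft, D., et al. (2026). Manifold steering reveals the shared geometry of neural network representation and behavior. arXiv:2605.05115.
- Zucchet, N., Lee, H. D., and Linderman, S. (2026). Language models suffer from a curse of ambiguity. arXiv:2608.15448.

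## Appendix A: Summary of the Argument

The proof has three stages.

1. Steerability forces the convex hull of the unembeddings to have the faces of a product of simplices (B.2–B.3). This gives the blocks and Theorem 2.4(a).
2. Choosing two values per block gives a combinatorial cube. An induction, with a step that reduces the error back to $O(\varepsilon)$, shows that each such cube is nearly a parallelepiped (B.4).
3. Each cube comes with its own scaling of the coordinates. Concentration and minimax give one scaling that works for all of them (B.5).

## Appendix B: Proofs

Constants in $O(\cdot)$ are absolute. We write $D_v$ for the diagonal matrix with diagonal $v$. Vector norms are Euclidean unless marked. Sections B.1–B.7 assume (H).

### B.1 Preliminaries

Let $\Pi=\mathrm{conv}\,\gamma(\mathcal Y)$, and let $\mathcal M$ be the closure of $\{P_\lambda\}$. A *face* is the set of words maximizing some linear function of $\gamma$. We use these standard facts (Barndorff-Nielsen, 1978; Csiszár and Matúš, 2003).

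- The members of $\mathcal M$ are the distributions $P_\lambda(\cdot\mid F)$ with $F$ a face. In particular, every distribution on an affinely independent face belongs to $\mathcal M$.
- Each point of $\Pi$ is the mean of $\gamma$ under exactly one member of $\mathcal M$.
- For any $Q$, the member with the same mean as $Q$ minimizes $\mathrm{KL}(Q\,\|\,\cdot)$ over $\mathcal M$. Call it the *projection* of $Q$.

Until B.8, targets may use sources in $\mathcal M$ and arbitrary stochastic matrices. These are limits of the targets in Definition 2.1. By compactness and lower semicontinuity of KL, each satisfies the assumed inequality with some $P\in\mathcal M$. This has three consequences.

- **(F1)** Every target is within KL divergence $\varepsilon^2$ of its projection.
- **(F2)** Every target is within total variation (TV) distance $\varepsilon$ of some $P_\lambda$, by Pinsker's inequality.
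- **(F3)** If the model is $\varepsilon$-steerable, the support of every target is a face. Indeed, both divergences are finite only when the supports agree.

Matrices with identical rows show that every distribution with independent concepts is a target. Applying (F2) to point masses shows that the $\gamma(y)$ are distinct vertices of $\Pi$. The faces with two words are therefore the edges of $\Pi$.

### B.2 The Blocks

**Lemma B.1.** *Suppose the distributions $(\frac23,\frac13)$ and $(\frac13,\frac23)$ on $\{y,y'\}$ are each within TV distance $\frac1{10}$ of some $P_\lambda$. Then $\{y,y'\}$ is an edge.*

*Proof.* Both embeddings rank $y$ and $y'$ strictly above all other words, and they rank these two in opposite orders. Some convex combination of the embeddings ties them. ∎

**Lemma B.2.** *There is a partition of the concepts into blocks such that two distinct words form an edge exactly when they differ in only one block.*

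*Proof.* Call a nonempty $U\subseteq[k]$ *linked* if the words of some edge $\{y,y'\}$ differ at every index in $U$. Suppose $z\ne z'$ agree outside such a set. Deterministic matrices $T_i$ can send $y$ to $z$ and $y'$ to $z'$. Every distribution on $\{z,z'\}$ is then a target, so $\{z,z'\}$ is an edge by Lemma B.1. Singletons are linked, by the same lemma applied to product distributions.

It remains to show that the union of intersecting linked sets $U,V$ is linked. The maximal linked sets are then the required blocks. We may assume that neither set contains the other.

Fix $z,z'$ differing exactly on $U\cup V$. Starting from $z$, let $Q$ switch all of $U$ to its values in $z'$ with probability $p\in\{\frac13,\frac23\}$. Independently, let it switch all of $V\setminus U$ with probability $\frac12$. Define $Q'$ similarly using $V$ and $U\setminus V$, with both probabilities $\frac12$. Each is a target with two sources supported on edges.

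The supports of $Q$ and $Q'$ meet only in $\{z,z'\}$. There, the pointwise product $QQ'$ equals $\frac18(1-p,p)$. Take approximations $P_\lambda,P_{\lambda'}$ from (F2). Then $\|P_\lambda P_{\lambda'}-QQ'\|_1\le4\varepsilon$. After normalization, $P_{\lambda+\lambda'}$ is within TV distance $32\varepsilon$ of $(1-p,p)$. Lemma B.1 shows that $\{z,z'\}$ is an edge. ∎

Put $d^*=\sum_j(|\mathcal V_j|-1)$. Every vertex of $\Pi$ has degree $d^*$, so $d\le d^*$.

### B.3 A Product of Simplices

**Lemma B.3.** *Partition the concepts into groups $G$, and let $S_G$ be a nonempty set of at most $n$ joint values of $G$. Suppose that every product of distributions on the $S_G$ is a target, and that $\varepsilon<1/n$. Then $d\ge\sum_G(|S_G|-1)$.*

*Proof.* Consider families $z=(z_G)$ of functions on the $S_G$, each summing to zero, with $\max_{G,a}|S_G|\,|z_G(a)|=1$. They form a sphere in a space of dimension $\sum_G(|S_G|-1)$. Let $Q_z$ be the product of the distributions $1/|S_G|+z_G$.

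If $d$ is smaller than this dimension, the Borsuk–Ulam theorem gives a $z$ for which $Q_z$ and $Q_{-z}$ have the same mean of $\gamma$. They then have the same projection, so their TV distance is at most $2\varepsilon$ by (F1). But one of their marginal probabilities differs by at least $2/n$, a contradiction. ∎

A *fiber* is a set of words obtained by fixing all blocks but one. A *box* is a product of nonempty subsets of the $\mathcal W_i$.

**Lemma B.4.** *Every fiber is an affinely independent face.*

*Proof for an $\varepsilon$-steerable model.* Every box is a face by (F3). Suppose a fiber is affinely dependent, and let $S$ be a minimal dependent box inside it. Then $|S|>2$, and every nonempty subset of a proper sub-box is a face. Let $c\ne0$ be any affine dependence on $S$, so that $\sum_y c(y)f(\gamma(y))=0$ for all affine $f$.

Take $y,y'\in S$ differing only at $i$. Let $S'$ be the sub-box obtained by removing the value $y_i'$, so that $S'\setminus\{y\}$ is a face. Apply to it the matrix that sends $y_i$ uniformly to $\{y_i,y_i'\}$ and fixes all other values. By (F3), the resulting support $S\setminus\{y,y'\}$ is a face. Some affine function therefore vanishes there and is positive at $y$ and $y'$. Hence $c(y)$ and $c(y')$ are both zero or have opposite signs.

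It follows that $c$ has no zeros on $S$, and that no concept takes three values in $S$. So $S$ is a binary cube of dimension at least two, on which $c$ alternates in sign. Since every nonzero dependence has full support, $c$ is unique up to scale. Thus every function on $S$ orthogonal to $c$ is affine in $\gamma$.

If $S$ is a square, the dependence says that its diagonals intersect. This is impossible, since they are disjoint edges by Lemma B.2.

Otherwise, take $y,y'\in S$ differing in exactly three concepts, including $i$. The function with values $|c(y')|$ at $y$, $|c(y)|$ at $y'$, and zero elsewhere is orthogonal to $c$. So $S\setminus\{y,y'\}$ is a face. Apply the same splitting matrix at $i$. It reaches $y'$ from its neighbor and does not reach $y$. Thus $S\setminus\{y\}$ is a face, which forces $c(y)=0$, a contradiction.

*Proof for a weakly $\varepsilon$-steerable model.* Put $\nu=1+|d-k|$, so that $\varepsilon\le\varepsilon_0/\nu^2$. Let $S$ be a box with $n\le4\nu$ words inside a fiber. For each $y\in S$, the distribution $(\mathbf 1_S+\mathbf 1_y)/(n+1)$ is a target. To obtain it, start from an edge of the fiber whose words differ throughout the block. Send one word to the uniform distribution on $S$, and the other to $y$.

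Approximate this target by $P_\lambda$ using (F2), and put $f_y=\log((n+1)P_\lambda)$. This function is affine in $\gamma$ and negative outside $S$. On $S$, it is within $2(n+1)\varepsilon$ of $(\log2)\mathbf 1_y$. So the matrix $F=(f_y(z))_{z,y\in S}$ differs from $(\log 2)I$ by at most $\frac1{10}$ in maximum absolute row sum.

By the Neumann series, $F$ is invertible and $\pi=F^{-1}\mathbf 1$ is positive. Invertibility makes $S$ affinely independent. The function $\sum_y\pi_yf_y$ equals one on $S$ and is negative elsewhere, so $S$ is a face.

It remains to show that no fiber has more than $2\nu$ words. Otherwise, adding values one at a time gives a box inside it with $2\nu<n\le4\nu$. At most $n/2$ concepts vary in this box. Apply Lemma B.3 with those concepts as one group, and with two values for each remaining concept. This gives
$$d\ge n-1+k-n/2>k-1+\nu\ge d,$$
a contradiction. ∎

By Lemma B.4, every distribution with independent blocks is a target. Fix a base value $0$ in each $\mathcal V_j$.

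**Lemma B.5.** *We have $d=d^*$. There are affine functions $x_{j,a}$ on $\mathbb R^d$ such that $x_{j,a}(\gamma(w))$ is positive if $w_j=a$ and zero otherwise. Those with $a\ne0$ are affine coordinates on $\mathbb R^d$. The vector $s$ with entries $s_j=\sum_a x_{j,a}$ satisfies*
$$s=b+\sum_{j,a}x_{j,a}\,c_{j,a},\tag{B.1}$$
*where $b,c_{j,a}\in\mathbb R^m$, $c_{j,0}=0$, and the $j$th entry of $c_{j,a}$ is zero.*

*Proof.* We first show that each set $\{w:w_j\ne a\}$ is a face. For an $\varepsilon$-steerable model, this follows from (F3). In the weak case, Lemma B.3 gives $d\ge d^*$, so $\Pi$ is a simple polytope. Its graph is that of a product of simplices. An isomorphism between the graphs of simple polytopes extends to their face lattices (Blind and Mani-Levitska, 1987; Kalai, 1988), which proves the claim.

Take $x_{j,a}$ to be an affine function exposing this face. The $d^*$ functions with $a\neq0$ vanish at the base word. Their values at its neighbors form a positive diagonal matrix. Since $d\le d^*$, they are coordinates and $d=d^*$.

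Expand $x_{j,0}$ in these coordinates. Its constant term is positive. Evaluation at the neighbors of the base word shows that each $x_{j,a}$ with $a\ne0$ has a negative coefficient. Rescale $x_{j,a}$ to make that coefficient $-1$. Rearranging gives (B.1). ∎

We abbreviate $s(\gamma(w))$ to $s(w)$. Then $x_{j,a}(\gamma(w))=\mathbf 1\{w_j=a\}\,s_j(w)$, and $s(w)$ is positive.

### B.4 Rigidity of Cubes

An *$\varepsilon$-cube* is a map $x:\{0,1\}^m\to\mathbb R^m$, together with a vector $b$ and a matrix $C$ with zero diagonal, satisfying two conditions.

1. The vector $s(w)=b+Cx(w)$ is positive, and $x(w)=D_ws(w)$.
2. Every product distribution on $\{0,1\}^m$ is within TV distance $\varepsilon$ of a distribution proportional to $\exp(\lambda^\top x(w))$.

If $Q$ is supported on $S$, conditioning $P$ on $S$ cannot increase its TV distance from $Q$. So restricting to the facet $w_j=0$ and deleting coordinate $j$ gives another $\varepsilon$-cube.

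*Rescaling* by a positive vector $\rho$ replaces $(x,b,C)$ by $(D_\rho^{-1}x,\,D_\rho^{-1}b,\,D_\rho^{-1}CD_\rho)$. The *center* is $(I-C/2)^{-1}b$, when this inverse exists. It rescales in the same way as $b$. The cube is *centered* if its center is $\mathbf 1$.

We record two estimates for a centered cube with $\|C\|_F\le\frac12$. First, extend $s$ and $x$ to $t\in[0,1]^m$ by $s(t)=(I-CD_t)^{-1}b$ and $x(t)=D_ts(t)$. Since $b=\mathbf 1-C\mathbf 1/2$, we have $(I-CD_t)(s(t)-\mathbf 1)=C(t-\frac12\mathbf 1)$. Hence
$$\|s(t)-\mathbf 1\|\le2\|C(t-\tfrac12\mathbf 1)\|.\tag{B.2}$$

Second, let $C^\circ$ be $C$ with its $j$th column $c_j$ set to zero, and let $\rho^\circ=(I-C^\circ/2)^{-1}b$. Then $(I-C^\circ/2)(\rho^\circ-\mathbf 1)=-c_j/2$, so
$$\|\rho^\circ-\mathbf 1\|\le\|c_j\|.\tag{B.3}$$
Deleting entry $j$ of $\rho^\circ$ gives the center of the facet $w_j=0$.

**Lemma B.6 (Error Reduction).** *There are absolute constants $\eta_0,K_1>0$ such that a centered $\varepsilon$-cube with $\|C\|_F\le\eta_0$ has $\|C\|_F\le K_1\varepsilon$.*

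*Proof.* Put $\eta=\|C\|_F$, and assume $\eta>0$. We find a product distribution at distance of order at least $\eta$ from the whole model.

*Choosing the distribution.* For uniform signs $\sigma\in\{\pm1\}^m$, let
$$V=\sum_{i<j}(\sigma_iC_{ij}+\sigma_jC_{ji})^2 .$$
Then $\mathbb EV=\eta^2$ and $V\le2\eta^2$, so $V\ge\eta^2/2$ with probability at least $\frac13$. Also $\mathbb E\|C\sigma\|^2=\eta^2$, so $\|C\sigma\|>2\eta$ with probability at most $\frac14$. Fix $\sigma$ with $V\ge\eta^2/2$ and $\|C\sigma\|\le2\eta$.

Let $Q$ be the product distribution with mean $t=\frac12\mathbf 1+\frac14\sigma$. Its log-odds are $\theta=(\log3)\sigma$. Expectations below are under $Q$. The vector $\delta=w-t$ has independent centered entries of variance $\frac3{16}$. In particular, $\mathbb E\|M\delta\|^2\le\|M\|_F^2$ for every matrix $M$.

*Expanding the logits.* Put $\bar s=s(t)$ and $\zeta=s(w)-\bar s$. By (B.2), $\|\bar s-\mathbf 1\|\le\eta$. Subtracting the equations for $x(w)$ and $x(t)$ gives
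$$(I-D_tC)\big(x(w)-x(t)\big)=D_\delta(\bar s+\zeta).\tag{B.4}$$
Let $\tilde C=C(I-D_tC)^{-1}$, so that $\|\tilde C-C\|_F\le2\eta^2$. Since $\zeta=C(x(w)-x(t))$, we get
$$\zeta=\tilde CD_{\bar s}\delta+\tilde CD_\delta\zeta .\tag{B.5}$$
Thus $\|\zeta\|\le2\|\tilde CD_{\bar s}\delta\|$, and $\mathbb E\|\zeta\|^2=O(\eta^2)$.

Let $P$ be any model distribution. By (B.4), its logits are $\xi^\top D_\delta(\bar s+\zeta)$ up to a constant, for some $\xi$. Write $\xi=D_{\bar s}^{-1}(\theta+h)$. Substituting (B.5) gives
$$\log\frac PQ=\text{const}+h^\top\delta+\delta^\top D_\theta C\delta+R_1+R_2+R_3,$$
where
$$R_1=h^\top D_{\bar s}^{-1}D_\delta\zeta,\qquad R_2=\delta^\top D_\theta D_{\bar s}^{-1}\tilde CD_\delta\zeta,\qquad R_3=\delta^\top D_\theta\big(D_{\bar s}^{-1}\tilde CD_{\bar s}-C\big)\delta .$$

The remainders are bounded as follows.

- We have $|R_1|\le2\|h\|\|\zeta\|$, so $\mathbb E|R_1|=O(\eta\|h\|)$.
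- We have $|R_2|\le\|\tilde C^\top D_{\bar s}^{-1}D_\theta\delta\|\,\|\zeta\|$, so $\mathbb E|R_2|=O(\eta^2)$ by Cauchy–Schwarz.
- The matrix in $R_3$ has Frobenius norm $O(\eta^2)$, so $R_3$ has standard deviation $O(\eta^2)$.

Absorb $\mathbb ER_3$ into the constant. Then $\log(P/Q)=G+R$, where
$$G=\text{const}+h^\top\delta+\delta^\top D_\theta C\delta,\qquad \mathbb E|R|=O(\eta)\,(\|h\|+\eta).$$

*Anticoncentration.* Since $C$ has zero diagonal, $G$ is multilinear. Orthogonality of its monomials gives
$$\mathbb EG^2\ge\tfrac3{16}\|h\|^2+\big(\tfrac3{16}\log 3\big)^2V\ge c^2(\|h\|+\eta)^2$$
for an absolute $c>0$. Write $\|G\|_2=(\mathbb EG^2)^{1/2}$.

A polynomial of degree at most two in independent bits with probabilities in $[\frac14,\frac34]$ satisfies $\mathbb EG^4=O(\|G\|_2^4)$. This is hypercontractivity (O'Donnell, 2014, Chapter 10). By the Paley–Zygmund inequality, $|G|\ge\|G\|_2/2$ with probability at least some absolute $2p>0$.

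By Markov's inequality, $|R|>\|G\|_2/4$ with probability $O(\eta)$, which is at most $p$ if $\eta_0$ is small. So $|\log(P/Q)|\ge c\eta/4$ with probability at least $p$. Therefore
$$\mathrm{TV}(P,Q)=\tfrac12\mathbb E|P/Q-1|\ge\tfrac p2\big(1-e^{-c\eta/4}\big).$$
Some $P$ has $\mathrm{TV}(P,Q)\le\varepsilon$, so $\eta=O(\varepsilon)$. ∎

**Proposition B.7 (Rigidity).** *There is an absolute $K_0$ such that every $\varepsilon$-cube with $\varepsilon\le\varepsilon_0$ has a centered rescaling with $\|C\|_F\le K_0\varepsilon$.*

*Proof.* We use induction on $m$. If $m=1$, then $C=0$.

For $m=2$, rescale so that $b=\mathbf 1$. The four points are $(0,0)$, $(1,0)$, $(0,1)$ and $(u,v)$, where $u=1+C_{12}v>0$ and $v=1+C_{21}u>0$. Approximate the product distribution with log-odds $(1,0)$. Its probabilities are bounded below, so
$$\lambda_1=1+O(\varepsilon),\qquad\lambda_2=O(\varepsilon),\qquad\lambda_1u+\lambda_2v=1+O(\varepsilon).$$
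Thus $|u-1|=O(\varepsilon)(1+u+v)$, and likewise for $v$. Hence $u,v=1+O(\varepsilon)$ and $\|C\|_F=O(\varepsilon)$. The center is $\mathbf 1+O(\varepsilon)$, so the bound survives centering.

Choose $K_0\ge K_1$ large enough for this case, and put $\eta=K_0\varepsilon$. We take $\varepsilon_0$ small after fixing $K_0$.

Let $m\ge3$. For $j=1,2,3$, the facet $w_j=0$ has a positive center $\rho^{(j)}$ by induction. After rescaling by this center, its matrix has Frobenius norm at most $\eta$.

Any two of these facets share a face $w_j=w_l=0$. By (B.3), the center of that face agrees entrywise with both $\rho^{(j)}$ and $\rho^{(l)}$ up to factors $1\pm\eta$. So these two centers agree up to factors $1+O(\eta)$ on their common indices.

Rescale the whole cube so that $\rho^{(1)}_i=1$ for $i\ne1$ and $\rho^{(2)}_1=1$. All entries of the three centers are now $1+O(\eta)$. Every entry of $C$ belongs to the matrix of at least one of the three facets. Therefore
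$$\|C\|_F\le\sqrt3\,(1+O(\eta))\,\eta\le2\eta .$$

In particular, the center $\rho$ of the whole cube exists. Compare its defining equation with that of $\rho^{(j)}$. With $\rho_{-j}$ denoting deletion of entry $j$, this gives
$$\|\rho_{-j}-\rho^{(j)}\|\le2\eta|\rho_j|.$$
Using $j=1,2$, we obtain $\|\rho-\mathbf 1\|_\infty\le O(\eta)+2\eta\|\rho\|_\infty$. Hence $\|\rho-\mathbf 1\|_\infty=O(\eta)$.

So $\rho$ is positive, and after centering $\|C\|_F\le3\eta\le\eta_0$. Lemma B.6 improves this to $K_1\varepsilon\le K_0\varepsilon$, which closes the induction. ∎

### B.5 Proof of Theorem 2.4

Dividing all the functions $x_{j,a}$ of block $j$ by $\rho_j>0$ preserves the form of (B.1). After this rescaling, the squared norm of $c_{j,a}$ is
$$\|c_{j,a}\|_\rho^2=\sum_i c_{j,a}(i)^2\,\rho_j^2/\rho_i^2 .$$
Put $\eta=K_0\varepsilon$. We first find a single $\rho$ such that
$$\sum_j\max_a\|c_{j,a}\|_\rho^2\le5\eta^2.\tag{B.6}$$

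*One scaling per cube.* Let $\mathbf a=(a_1,\dots,a_m)$ select a nonzero value in each block. The words with $w_j\in\{0,a_j\}$ form an $\varepsilon$-cube, with coordinates $x_{j,a_j}$ and columns $c_{j,a_j}$. This follows from Lemma B.5, (F2) and conditioning. Let $\rho(\mathbf a)$ be its center, and put $\kappa_j(\mathbf a)=\|c_{j,a_j}\|_{\rho(\mathbf a)}$. Proposition B.7 gives
$$\sum_j\kappa_j(\mathbf a)^2\le\eta^2 .$$

If $\mathbf a$ and $\mathbf a'$ differ only at $j$, their matrices agree once column $j$ is set to zero. Applying (B.3) to both gives
$$\|\log\rho(\mathbf a)-\log\rho(\mathbf a')\|\le2\kappa_j(\mathbf a)+2\kappa_j(\mathbf a')\le4\eta,\tag{B.7}$$
where logarithms are entrywise.

*One scaling per distribution on cubes.* Draw the $a_j$ independently from arbitrary distributions $\pi_j$ on the nonzero values. Let $u=\mathbb E\log\rho(\mathbf a)$, and let $\mathbf a^{(j)}$ resample entry $j$. The Efron–Stein inequality and (B.7) give
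$$\mathbb E\|\log\rho(\mathbf a)-u\|^2\le\tfrac12\sum_j\mathbb E\|\log\rho(\mathbf a)-\log\rho(\mathbf a^{(j)})\|^2\le8\sum_j\mathbb E\kappa_j(\mathbf a)^2\le8\eta^2 .$$
So $\|\log\rho(\mathbf a)-u\|\le4\eta$ with probability at least $\frac12$.

Now fix $j$ and condition on $a_j=a$. By (B.7), we still have $\|\log\rho(\mathbf a)-u\|\le8\eta$ with probability at least $\frac12$. On that event,
$$\|c_{j,a}\|_{e^u}^2\le e^{32\eta}\kappa_j(\mathbf a)^2\le2\kappa_j(\mathbf a)^2 .$$
Hence $\|c_{j,a}\|^2_{e^u}\le4\,\mathbb E[\kappa_j(\mathbf a)^2\mid a_j=a]$. Summing gives
$$\Phi(u,\pi):=\sum_j\sum_{a\ne0}\pi_j(a)\,\|c_{j,a}\|^2_{e^u}\le4\eta^2 .$$

*One scaling for all cubes.* As a function on all $u\in\mathbb R^m$, $\Phi$ is continuous and convex. It is linear in $\pi=(\pi_j)$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) gives
$$\inf_u\max_\pi\Phi=\max_\pi\inf_u\Phi\le4\eta^2 .$$
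This proves (B.6).

*Conclusion.* Rescale by this $\rho$, and let $g=\sum_{j,a}x_{j,a}e_{j,a}$. Lemma B.5 gives injectivity and part (a).

Let $C(w)$ have columns $c_{j,w_j}$. Then $s(w)=b+C(w)s(w)$, and $\|C(w)\|_F\le\frac12$ by (B.6). If $w,w'$ differ only in block $j$, then
$$\big(I-C(w')\big)\big(s(w')-s(w)\big)=s_j(w)\,\big(c_{j,w'_j}-c_{j,w_j}\big).$$
So $\|s(w')-s(w)\|\le\eta_js_j(w)$ with $\eta_j=4\max_a\|c_{j,a}\|$, and $\sum_j\eta_j^2\le80K_0^2\varepsilon^2$. Finally,
$$g(\gamma(w'))-g(\gamma(w))=s_j(w)\big(e_{j,w'_j}-e_{j,w_j}\big)+\sum_i\big(s_i(w')-s_i(w)\big)e_{i,w'_i}.$$
The last sum has norm $\|s(w')-s(w)\|$. This proves part (b). ∎

### B.6 Proofs of Theorem 2.3 and Corollary 2.5

*Theorem 2.3.* Lemma B.2 gives the partition, and Lemma B.5 gives (2.1).

Let $\Delta$ be the product of the probability simplices on the $\mathcal V_j$. Define $\phi:\Pi\to\Delta$ by $\phi_{j,a}=x_{j,a}/s_j$. This map is injective. Indeed, given $\phi$, equation (B.1) becomes $s=b+Ms$, where column $j$ of $M$ is $\sum_a\phi_{j,a}c_{j,a}$. By (B.6), $\|M\|_F<1$. So $\phi$ determines $s$, and hence all the coordinates.

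For $\pi\in\Delta$, let $Q_\pi$ be the corresponding product distribution. The continuous map $\pi\mapsto\phi(\mathbb E_{Q_\pi}\gamma)$ sends every face of $\Delta$ into itself. Its restriction to the boundary is therefore homotopic to the identity within the boundary. By Brouwer degree, the map is onto.

So every point of $\Pi$ is the mean of some $Q_\pi$. In particular, every $P_\lambda$ is the projection of a target with independent blocks. Now apply (F1). ∎

*Corollary 2.5.* A $0$-steerable model satisfies (H) for every small $\varepsilon$, with the same partition. By Theorem 2.3, every $P_\lambda$ has independent blocks. Its logits are therefore additive over the blocks. By (2.1), every additive function occurs, up to a constant. This is the claimed affine equivalence.

Conversely, such a model contains exactly the positive distributions with independent blocks. The operations in Definition 2.1 preserve this class. ∎

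### B.7 Proofs of Theorems 3.1 and 3.2

We may assume that $K\varepsilon_0\le\frac12$.

*Theorem 3.1.* For a contrast $W$ given by $a\Rightarrow a'$ in block $j$, put $u_W=(e_{j,a'}-e_{j,a})/\sqrt2$. By Theorem 2.4(b), $A$ sends each difference of $W$ to a positive multiple of $u_W+r$, where $\|r\|\le\eta_j/\sqrt2$. The same holds for $\bar\gamma_W$, by convexity. Such vectors are within angle $\arcsin(\eta_j/\sqrt2)\le\eta_j$ of $u_W$.

The vectors $u_W$ for different blocks are orthonormal, which gives (a) and (b). For (c), the matrix of normalized vectors $A\bar\gamma_W$ has the form $U+N$, with $U^\top U=I$ and $\|N\|_F\le K\varepsilon$. Its Gram matrix differs from $I$ by at most $2K\varepsilon+K^2\varepsilon^2$ in Frobenius norm. ∎

*Theorem 3.2.* Hypothesis (H) holds because $d=k$. Equation (2.1) forces all blocks to be singletons. So the whole model is an $\varepsilon$-cube. Center it, so that $\|C\|_F\le\eta=K_0\varepsilon$.

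For a uniform word, put $z=2w-\mathbf 1$. Then $2x-\mathbf 1=z+\zeta$, where $\zeta=2D_w(s(w)-\mathbf 1)$. By (B.2), $\mathbb E\|\zeta\|^2\le4\eta^2$. Bessel's inequality gives $\|\mathbb E z\zeta^\top\|_F\le2\eta$. Hence
$$\|4\,\mathrm{Cov}(x)-I\|_F\le4\eta+4\eta^2,$$
and $L=(4\,\mathrm{Cov}(x))^{-1/2}$ satisfies $\|L-I\|_F=O(\varepsilon)$.

Let $w'$ switch $w_j$ from $0$ to $1$, and let $e_j$ be the $j$th coordinate vector. As in B.5,
$$x(w')-x(w)=s_j(w)(e_j+r),\qquad\|r\|\le2\|Ce_j\| .$$
Applying $L$ gives the same form, with error at most $\beta_j=\|(L-I)e_j\|+4\|Ce_j\|$. We have $\sum_j\beta_j^2=O(\varepsilon^2)$.

The inverse covariance inner product is invariant under affine changes of coordinates. Up to a constant factor, it is therefore the Euclidean inner product in the coordinates $Lx$. The proof of Theorem 3.1 now applies with $\eta_j=\sqrt2\beta_j$. ∎

### B.8 Proofs of Propositions 4.1 and 4.2

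*Proposition 4.1.* In this model, the second concept has an arbitrary positive marginal. The conditional log-odds of the first concept are $(\theta,(1+\tau)\theta)$, for any $\theta$.

Let $\ell$ be the logistic function. The symmetric KL divergence between bits with log-odds $a$ and $b$ is $J(a,b)=(a-b)(\ell(a)-\ell(b))$. For all $\theta$,
$$J(\theta,(1+\tau)\theta)\le\tau^2\theta^2e^{-|\theta|}\le\tau^2 .$$

Every target has conditional log-odds $(a,b)$ with $J(a,b)\le\tau^2$. With two sources, $a=b$. With one source, $T_2$ replaces the two conditional distributions by mixtures of them, and $T_1$ applies the same channel to both. Neither operation increases $J$.

Match the target's second marginal, and choose $\theta=b$. The symmetric divergence is an average of $J(a,b)$ and $J(b,(1+\tau)b)$, so it is at most $\tau^2$.

Finally, the two differences are $(0,1)$ and $(\tau,1)$, and $\mathrm{Cov}(\gamma)=\frac14I+O(\tau)$. Their angle is $\Theta(\tau)$. ∎

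*Proposition 4.2.* Suppose that $\gamma_n$ is a counterexample for $R=n$. Pass to a subsequence with constant $d$. By affine invariance, assume each $\gamma_n$ has mean zero and identity covariance. A further subsequence converges to some $\gamma$ with identity covariance.

Fix a grouping, source embeddings and positive matrices $T_i$. The corresponding targets $Q_n$ converge to a positive target $Q$ of $\gamma$. For large $n$, the hypothesis supplies an embedding $\lambda_n$ that approximates $Q_n$.

The bound on $\mathrm{KL}(Q_n\,\|\,P_{\lambda_n})$ keeps every probability in $P_{\lambda_n}$ bounded away from zero. So the variance of its logits over a uniform word, which equals $\|\lambda_n\|^2$, is bounded. A limit point of the $\lambda_n$ approximates $Q$ with error at most $\varepsilon^2$. Thus $\gamma$ is $\varepsilon$-steerable.

Apply Theorems 2.3 and 3.1 to $\gamma$, and use the same partition and inner product for $\gamma_n$. The finitely many angles involved converge. For large $n$, the conclusions therefore hold with $\eta_j+\varepsilon/\sqrt m$ in place of $\eta_j$, and with $K+1$ in place of $K$. This contradicts the choice of $\gamma_n$. ∎
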